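\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\sm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\title{A Short Proof of Safety for Observer-based Switching under Sensor Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the safety theorem of Jimenez Leudo, Garg, Sanfelice, and Cardenas on linear systems under sensor Denial-of-Service (DoS) attacks. We write the minimizer of their quadratic program as a single quotient whose denominator stays positive along every solution. Its slack component then supplies an integrating factor for the barrier function, and one integration gives safety across all attacks. No theorem on parametric optimization or set invariance is needed. The result holds on the whole domain of each solution, for continuously differentiable barriers, under their condition on the timing of attacks and strict complementary slackness. The last hypothesis can be weakened to a condition on the zero set of the barrier. Examples illustrate the role of the hypotheses.
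\end{abstract}

\section{Introduction}

A Denial-of-Service (DoS) attack deprives a controller of some of its data. Stability can survive such attacks when their duration and frequency are limited \cite{depersis}. Safety is a separate requirement, since it constrains the state during the attacks as well. Control barrier functions (CBFs) enforce state constraints through a quadratic program (QP) \cite{ames}, and they can be combined with observers that have bounded error \cite{agrawal}.

The authors of \cite{source} apply these tools to sensor DoS attacks. Their Theorem~1 bounds the error of a switching observer. Their main result, Theorem~2, states that two QPs are feasible, have continuous solutions, and keep the plant safe. The typeset paper omits proofs, but its arXiv source file retains them. There, feasibility and continuity are imported from \cite{garg}, and invariance is then inferred from the CBF condition.

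Other works analyze QPs of the same type, in which the decay rate of the barrier is a decision variable \cite{zeng}, for state feedback without switching. The closest is by Rabiee and Hoagg \cite[Sec.~V]{rabiee}. They observe that a slack of unrestricted sign makes the QP feasible off the zero set of the barrier, and they find the minimizer and prove its continuity. Ong et al.\ \cite{ong} treat a sign-constrained slack. Both papers solve the QP by cases, show that the feedback is locally Lipschitz when the gradient of the barrier is, and invoke Nagumo's theorem. For matrix barriers, Gessow et al.\ \cite[Sec.~V]{gessow} need only continuity. They obtain it near the safe set from strict feasibility, following earlier work, and then apply a comparison argument with a locally bounded decay rate.

In this paper, we prove both theorems of \cite{source} directly. The error dynamics do not involve the input, so the error is bounded before anything is known about safety. As a consequence, the QP is solved by one quotient with a positive denominator along any solution, wherever the estimate may be. Feasibility and continuity are read from this formula, and safety follows by integrating the constraint once. There are no pieces of a formula to match, no Lipschitz estimates, no localization near the safe set, and no restart of the invariance argument at switching times.

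We take the barrier to be $C^1$, keep the timing condition of \cite[Thm.~1]{source}, require strict complementary slackness of every multiplier, and assert safety on the domain of each solution. Section~\ref{sec:ex} shows that the statement in \cite{source} is false without any one of the last three conventions. Our proof also works under a weaker hypothesis which, unlike strict complementary slackness, allows the barrier to have a bounded zero sublevel set.

The ingredients have clear precedents. The observer estimates and the set inflation follow \cite{source}, with its two recursions merged into one. Our quotient is a rewriting of the piecewise formula in \cite{rabiee}, and the weaker hypothesis is the boundary condition of \cite{rabiee,ong}, imposed for each admissible error. Invariance by an integrating factor is classical; see the Darboux inequalities in \cite[Sec.~3.2]{platzer}. The contribution is the shorter argument, which takes no result from these papers as given.

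\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, $\B$ for the closed unit ball, and $\lambda_m(P),\lambda_M(P)$ for the least and greatest eigenvalues of a symmetric matrix $P$. For $a\in\R$, set $a^\pm:=\max\{\pm a,0\}$.

\section{Preliminaries}

\begin{Definition}[Solution]
A solution to $\dot z=F(t,z)$ is a locally absolutely continuous function on an interval $[0,\tau)$, $0<\tau\le\infty$, that satisfies the equation almost everywhere. It is complete if $\tau=\infty$.
\end{Definition}

\begin{Lemma}\label{lem:if}
On $[0,\tau)$, let $\phi$ be locally absolutely continuous and $\eta$ locally integrable, with $\dot\phi\le-\eta\phi$ almost everywhere. Then $\phi(t)\le\phi(0)\exp(-\int_0^t\eta)$.
\end{Lemma}

\begin{proof}
The product $\phi(t)\exp(\int_0^t\eta)$ is locally absolutely continuous, and its derivative is nonpositive almost everywhere.
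\end{proof}

For instance, let $M^\top P+PM=-Q$ with $P,Q$ symmetric positive definite. Along $\dot z=Mz$, the lemma applies to $\phi=z^\top Pz$ with $\eta=\lambda_m(Q)/\lambda_M(P)$. Hence, for $t\ge0$,
\begin{equation}\label{eq:lyap}
|\exp(tM)|\le\beta_{P,Q}(t):=\sqrt{\tfrac{\lambda_M(P)}{\lambda_m(P)}}\,
\exp\!\Big(-\tfrac{\lambda_m(Q)\,t}{2\lambda_M(P)}\Big).
\end{equation}

\section{Problem Formulation}

\subsection{System Model}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with output $Cx$. Fix a feedback gain $K$ and an observer gain $L$ with $A-LC$ Hurwitz. In \cite{source}, $(A,B)$ is controllable, $(C,A)$ is detectable, and $K$ is an LQR gain. Those assumptions serve to produce the gains, and here $K$ may be arbitrary.

\subsection{Attack Model}
Attacks occupy finitely or infinitely many intervals $[t_1^i,t_2^i)$, $i\ge1$. For given $T_a,T_{na}>0$,
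\[
0<t_2^i-t_1^i\le T_a,\qquad t_1^{i+1}-t_2^i\ge T_{na},
\]
and either $t_1^1=0$ or $t_1^1\ge T_{na}$. During an attack, only a subvector $\tilde Cx$ of the output, possibly empty, is usable. The mode $\sigma(t)$, which the controller knows, is $2$ during attacks and $1$ otherwise.

\subsection{Problem Statement}
Given a second gain $\tilde L$, put $(C_1,L_1):=(C,L)$ and $(C_2,L_2):=(\tilde C,\tilde L)$. The observer of \cite{source} is
\begin{equation}\label{eq:obs}
\dot{\hat x}=A\hat x+Bu+L_\sigma(C_\sigma x-C_\sigma\hat x),
\end{equation}
and the input has the form
\begin{equation}\label{eq:fb}
u=\kappa_\sigma(\hat x,C_\sigma x).
\end{equation}
The task is to show that, for the initial sets and maps $\kappa_1,\kappa_2$ recalled in Section~\ref{sec:fb}, $x$ never leaves a given closed set $S\subset\R^n$.

\section{Switching Observer Analysis}

Whatever the input, the error $e:=x-\hat x$ obeys
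\begin{equation}\label{eq:err}
\dot e=(A-L_\sigma C_\sigma)e.
\end{equation}
The functions $\gamma_1,\gamma_2$ below are exactly those of \cite{source}.

\subsection{Analysis under No Attacks}
Let $P,Q$ be as in \eqref{eq:lyap} for $M=A-LC$. Over a time $t$ in mode~1, $|e|$ is multiplied by at most $\gamma_1(t):=\beta_{P,Q}(t)$. This function is decreasing, and $\gamma_1(0)\ge1$.

\subsection{Analysis under Attacks}
Write $A-\tilde L\tilde C=\Phi\operatorname{diag}(\hat A_{11},\hat A_{22})\Phi^{-1}$ with $\hat A_{11}$ Hurwitz. Let $\hat\Phi_1,\hat\Phi_2$ be the matching row blocks of $\Phi^{-1}$, and let $\hat P,\hat Q$ be as in \eqref{eq:lyap} for $M=\hat A_{11}$. Since
\[
\exp\big(t(A-\tilde L\tilde C)\big)=\Phi
\begin{bmatrix}\exp(t\hat A_{11})\hat\Phi_1\\ \exp(t\hat A_{22})\hat\Phi_2\end{bmatrix},
\]
over a time at most $T_a$ in mode~2, $|e|$ is multiplied by at most
\[
\gamma_2(T_a):=|\Phi|\max_{0\le t\le T_a}
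\big(|\hat\Phi_1|\beta_{\hat P,\hat Q}(t)+|\hat\Phi_2|\exp(t|\hat A_{22}|)\big).
\]
The term of an empty block is omitted. Taking $t=0$ shows that $\gamma_2(T_a)\ge1$.

\subsection{Global Bound on the Error}
Fix $\bar E>0$ and set $\rho:=\gamma_1(0)\gamma_2(T_a)\bar E$.

\begin{Theorem}[{\cite[Thm.~1]{source}}]\label{th:err}
Suppose that
\begin{equation}\label{eq:dwell}
\gamma_1(T_{na})\gamma_2(T_a)\le1.
\end{equation}
Then each solution to \eqref{eq:err} with $|e(0)|\le\bar E$ satisfies $|e|\le\rho$ at all times. Moreover, $|e(t_1^i)|\le\bar E$ for all $i$ if $t_1^1=0$, and $|e(t_2^i)|\le\bar E$ for all $i$ otherwise.
\end{Theorem}

\begin{proof}
Let $s_0=0$ and let $s_1<s_2<\cdots$ be the positive switching times, which have no finite accumulation point. Each interval $[s_{2k},s_{2k+2})$ consists of one whole attack and one whole attack-free interval, in some order. By \eqref{eq:dwell}, the sequence $|e(s_{2k})|$ is nonincreasing, so it is at most $\bar E$. This is the second claim. Any time $t$ is reached from the last $s_{2k}\le t$ through at most one interval of each mode, so $|e(t)|\le\gamma_1(0)\gamma_2(T_a)\bar E$.
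\end{proof}

\section{Observer-Based Feedback Law Analysis}\label{sec:fb}

\subsection{Sets of Initial Conditions}
As in \cite{source}, choose $\varepsilon>\bar E+\rho$ and let
\begin{gather*}
X_0:=S\setminus(\partial S+\varepsilon\B),\qquad
\hat X_0(x_0):=x_0+\bar E\B,\\
\tilde X:=X_0+\bar E\B,\qquad
\bar X:=\{\hat x: h(\hat x)\le0\},
\end{gather*}
where $h:\R^n\to\R$ is $C^1$ and $\bar X\subset\tilde X$. A closed ball of radius $\varepsilon$ centered in $X_0$ is connected, meets $S$, and misses $\partial S$, so it lies in $S$. Therefore
\begin{equation}\label{eq:incl}
\bar X+\rho\B\subset X_0+\varepsilon\B\subset S.
\end{equation}

\subsection{QP-based Feedback Law}
For $j\in\{1,2\}$, an estimate $\hat x$, and a measurement $y$, the QP of \cite{source} is
\begin{subequations}\label{eq:qp}
\begin{gather}
\min_{(v,\eta)\in\R^m\times\R}\ \tfrac12|v-K\hat x|^2+\tfrac12\eta^2\quad\text{subject to}\\
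\nabla h(\hat x)^\top\big(A\hat x+Bv+L_j(y-C_j\hat x)\big)\le-\eta h(\hat x).\label{eq:con}
\end{gather}
\end{subequations}
Wherever it is feasible, $\kappa_j(\hat x,y)$ is the optimal $v$. Define the continuous functions
\begin{align*}
a_j(\hat x,y)&:=\nabla h(\hat x)^\top\big((A+BK)\hat x+L_j(y-C_j\hat x)\big),\\
q(\hat x)&:=\big(B^\top\nabla h(\hat x),\,h(\hat x)\big),\\
d_j(\hat x,y)&:=|q(\hat x)|^2+a_j(\hat x,y)^-.
\end{align*}
In the variable $w=(v-K\hat x,\eta)$, the QP minimizes $\frac12|w|^2$ subject to $G(w):=a_j+q^\top w\le0$. A Karush--Kuhn--Tucker (KKT) pair $(w,\mu)$ satisfies
\[
w=-\mu q,\qquad \mu\ge0\ge G(w),\qquad \mu G(w)=0.
\]
\emph{Strict complementary slackness} means that a KKT pair exists and that no such pair has $\mu=G(w)=0$.

\begin{Lemma}\label{lem:qp}
Wherever $d_j>0$, the QP \eqref{eq:qp} is feasible, and its unique minimizer is the continuous function
\begin{equation}\label{eq:w}
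w_j^*=-\frac{a_j^+}{d_j}\,q.
\end{equation}
\end{Lemma}

\begin{proof}
Drop the index $j$ and put $\mu=a^+/d$. Then $\mu a^-=0$, so $\mu|q|^2=a^+$ and $G(w^*)=-a^-$. Thus $(w^*,\mu)$ is a KKT pair. For any feasible $w$, we have $(w-w^*)^\top w^*=-\mu G(w)\ge0$, whence $|w|^2\ge|w^*|^2+|w-w^*|^2$.
\end{proof}

The main result follows. Under hypothesis (a), it is \cite[Thm.~2]{source}.

\begin{Theorem}\label{th:main}
Let \eqref{eq:dwell} hold, and let $h$ be $C^1$ with $\bar X\subset\tilde X$. Suppose that, for $j=1,2$,
\begin{itemize}
\item[(a)] strict complementary slackness holds for \eqref{eq:qp} whenever $\hat x\in\tilde X$ and $y=C_jx$ with $x\in S$,
\end{itemize}
or, more generally, that
\begin{itemize}
\item[(b)] $d_j(\hat x,C_jx)>0$ whenever $h(\hat x)=0$ and $|x-\hat x|\le\rho$.
\end{itemize}
Then:
\begin{enumerate}
\item For $\hat x\in\operatorname{int}\bar X$ and every $y$, both QPs are feasible, and their minimizers are continuous in $(\hat x,y)$.
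\item Every solution to \eqref{eq:plant}--\eqref{eq:fb} from $x_0\in X_0$ and $\hat x_0\in\bar X\cap\hat X_0(x_0)$ satisfies $\hat x(t)\in\bar X$ and $x(t)\in S$ for all $t$ in its domain.
\end{enumerate}
\end{Theorem}

\begin{proof}
First, (a) implies (b). Indeed, (a) applies to the points in (b) by \eqref{eq:incl}. If $d_j=0$ at such a point, then $q=0$ and $a_j\ge0$. Feasibility forces $a_j=0$, and the KKT pair $(0,0)$ contradicts (a).

Assume (b). Because $d_j\ge h^2$, the restriction to zeros of $h$ can be removed:
\begin{equation}\label{eq:pos}
d_j(\hat x,C_jx)>0\quad\text{whenever }|x-\hat x|\le\rho.
\end{equation}

1) A zero of $h$ in $\operatorname{int}\bar X$ would be a local maximum, giving $\nabla h=0$ and $d_j=0$, against \eqref{eq:pos}. So $d_j\ge h^2>0$ on $\operatorname{int}\bar X$ for every $y$, and Lemma~\ref{lem:qp} applies.

2) Theorem~\ref{th:err} gives $|x-\hat x|\le\rho$ along the solution. By \eqref{eq:pos} and Lemma~\ref{lem:qp}, both maps $t\mapsto w_j^*(\hat x(t),C_jx(t))$ are continuous on its entire domain. Hence the optimal slack $\eta(t)$ of the active mode is locally integrable. By \eqref{eq:obs}, the constraint \eqref{eq:con} reads $\frac{d}{dt}h(\hat x)\le-\eta h(\hat x)$ almost everywhere, so Lemma~\ref{lem:if} yields
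\[
h(\hat x(t))\le h(\hat x_0)\exp\Big(-\int_0^t\eta(s)\,ds\Big)\le0.
\]
Thus $\hat x(t)\in\bar X$, and $x(t)\in\bar X+\rho\B\subset S$ by \eqref{eq:incl}.
\end{proof}

\begin{Remark}[The statement in \cite{source}]\label{rem:read}
Three points have been made explicit above.
\begin{itemize}
\item Condition \eqref{eq:dwell} is assumed in Theorem~1 and Lemma~3 of \cite{source}. Theorem~2 there relies on both but does not repeat it.
\item Strict complementary slackness is printed there as $\mu G<0$, which no KKT pair satisfies. We use the standard meaning and apply it to every multiplier if there are several.
\item We read ``for all $t\ge0$'' as ranging over the domain of the solution, as in the definition of safety in \cite{source}. Complete solutions are thus covered for all $t\ge0$.
\end{itemize}
The $C^1$ regularity of $h$ is implicit in \cite{source} and is assumed in \cite{garg}. The nonemptiness hypothesis in item~1 of the original statement is not needed.
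\end{Remark}

\begin{Remark}[Bounded sets]\label{rem:bdd}
If $\bar X$ is nonempty and bounded, (a) always fails: at a global minimizer of $h$ we have $a_j=0$, so $(0,0)$ is a KKT pair with $G=0$. Hypothesis (b) can still hold, as the next section shows. Under the hypotheses of item~2, $e(t)$ is determined by \eqref{eq:err}, and by \eqref{eq:pos} the equation for $\hat x$ is continuous in $(t,\hat x)$, for all $\hat x\in\R^n$, on each closed interval between switches. Solutions therefore exist by Peano's theorem. When $\bar X$ is bounded they cannot escape, so maximal solutions are complete.
\end{Remark}

\section{Examples}\label{sec:ex}

The proofs above do not depend on this section. The first example illustrates (b), and the others justify the conventions in Remark~\ref{rem:read}. Note that strict complementary slackness holds wherever $a_j>0$ and $q\ne0$.

\subsection{A Bounded Safe Set}
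The example in \cite{source} has $\dot x=(x_2,u)$,
\[
h(x)=x_1^2+2x_1x_2+2x_2^2-12.5,
\]
and $S=\{h\le22.5\}$. Here $q$ vanishes only at $\pm(5,-2.5)$. At those points $a_j=-12.5\pm5\ell_je$, where $\ell_j$ is the first row of $L_jC_j$. Thus (b) holds exactly when $\rho|\ell_j|<2.5$ for $j=1,2$. The gains in \cite{source} give $\ell_1=(32,0.5)$ and $\ell_2=(0,0.05)$. Under \eqref{eq:dwell}, Theorem~\ref{th:main} therefore applies when $\rho\le0.078$ and $\varepsilon=1$, for which $\bar X\subset X_0$. The value $\rho=1.46$ used in the simulation in \cite{source} is covered by neither (a) nor (b).

\subsection{Role of the Timing Condition}
Suppose that no output is secured, and take
\[
A=\sm{0&1\\1&0},\quad B=C=I,\quad L=\sm{0&0\\2&1},\quad K=-A-2I.
\]
This $K$ is the LQR gain for the cost $3|x|^2+|u|^2$. Let $S=\{x_1\ge0\}$, $h(x)=1-x_1$, $T_a=1$, and $\varepsilon=1/2$, with $\bar E$ so small that $\bar E+\rho<\varepsilon$. On $\tilde X$ we have $a_j=2\hat x_1>0$ and $q\ne0$, so (a) holds.

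From $\hat x_0=(1,0)$ and $e(0)=-\frac{\bar E}{2}(1,1)$, there is a complete solution with $\hat x_1\equiv1$. Let attacks of length $1$ begin at $t=0$ and be separated by gaps of length $T_{na}$. Since $\sinh1>1$, all entries of $\exp(T_{na}(A-L))\exp(A)$ exceed $1$ when $T_{na}$ is small. After $k$ cycles, $x_1=1+e_1\le1-2^{k-1}\bar E$, so $x$ leaves $S$. Hence \eqref{eq:dwell} cannot be omitted.

\subsection{Finite Escape and Nonunique Multipliers}
Again suppose that no output is secured, and take
\[
A=\sm{-5&1\\0&-1},\ \ B=\sm{0\\1},\ \ C=I,\ \ L=0,\ \ K=\sm{0&-1}.
\]
This $K$ is the LQR gain for the cost $3x_2^2+u^2$. Choose $T_{na}$ large enough for \eqref{eq:dwell}, and $\varepsilon,\bar E$ as in the previous example. Let $S=\{x_1\ge0\ge x_2\}$ and $x_0=\hat x_0=(2,-6)$, so that $x\equiv\hat x$. For a nondecreasing $C^1$ function $\psi\ge0$ with $\psi(-1)=1$, put
\[
g(x)=\exp(1-x_1)+\psi(x_2)-1.
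\]
Then $\{g\le0\}\subset\{x_1\ge1,\ x_2\le-1\}\subset X_0$, and on $\tilde X$,
\[
\nabla g^\top(A+BK)x=(5x_1-x_2)\exp(1-x_1)-2x_2\psi'(x_2)>0.
\]

First let $\psi(s)=\exp(1+s)$ and $h=g$. Then (a) holds and $x_0\in\bar X$, so every solution stays in $\bar X$. There $x_1\ge1$ and $\dot x_1\le-6$, so no solution is complete. The hypotheses of \cite{source} thus do not imply completeness.

Next let $\psi(s)=((2+s)^+)^2$ and $h=g^3$, so that again $x_0\in\bar X$. At points of $\tilde X$ with $g\ne0$, the multiplier is positive. Where $g=0$, the constraint is $0\le0$ and every $\mu\ge0$ is a multiplier. So \emph{some} multiplier is positive at each point of $\tilde X$. However, $B^\top\nabla h=0$ while $x_2\le-2$, which gives $u=Kx$ and
\[
x(t)=\big(4\exp(-5t)-2\exp(-2t),\,-6\exp(-2t)\big).
\]
This solution leaves $S$ at $t=(\ln2)/3$, when $x_2<-3$. Requiring strictness of only one multiplier is therefore insufficient.

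\section{Conclusion}

For $C^1$ barriers and attacks that satisfy \eqref{eq:dwell}, the safety theorem of \cite{source} follows from an error bound that is independent of the input, the quotient \eqref{eq:w}, and one integrating factor. Strict complementary slackness serves only to keep the denominator of that quotient positive, which condition (b) already ensures. The argument uses the absence of input bounds in the QPs of \cite{source}, and it would need to be modified to accommodate them.

\end{document}
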